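# Finite exchangeable sequences and an urn with blanks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diaconis and Freedman proved that the first $k$ of $n$ exchangeable variables with $c$ possible values are within variation distance $2ck/n$ of a mixture of independent, identically distributed variables. This note gives a short proof, with the same mixing measure and the slightly smaller bound $2(c-1)k/(n+c-1)$.

The proof rests on one observation. Add $c-1$ blank balls to an urn whose balls carry at most $c$ different labels. Then no sequence of labels is more likely to be drawn without replacement from the new urn than with replacement from the old one. This follows by induction, using the fact that the smallest of several fractions is at most the sum of the numerators over the sum of the denominators.

*Key words and phrases.* de Finetti's theorem, exchangeability, variation distance, sampling with and without replacement.

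## 1. Introduction

By de Finetti's theorem, an infinite exchangeable sequence of zeros and ones is a mixture of coin-tossing sequences. A finite one need not be. Draw both balls from an urn containing a 0 and a 1: the draws never agree, while two tosses of any coin agree with chance at least $1/2$ (Diaconis, 1977). The main theorem of Diaconis and Freedman (1980) says that the representation is nearly right for a short initial segment of a long exchangeable sequence. Our object is to prove that theorem with almost no calculation.

Let $S$ be a finite set with $c$ elements, and $S^*$ the set of probabilities on $S$. A probability $P$ on $S^n$ is *exchangeable* if permuting the coordinates leaves it unchanged. Write $P_k$ for the distribution of the first $k$ coordinates. For a probability $\mu$ on $S^*$, put

$$P_{\mu k}=\int p^k\,\mu(dp),$$

where $p^k$ is the $k$-fold product of $p$. The *empirical measure* of $\omega\in S^n$ is $p_\omega=n^{-1}\sum_{j=1}^n\delta_{\omega_j}$.

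Variation distance is normalized by $\|Q-R\|=2\sup_A|Q(A)-R(A)|$. For probabilities $Q,R$ and $\varepsilon\ge0$,

$$R\ge(1-\varepsilon)Q\quad\text{implies}\quad\|Q-R\|\le2\varepsilon. \tag{1}$$

Indeed, $Q(A)-R(A)\le\varepsilon$ for every $A$, and the same holds for the complement of $A$.

**(2) THEOREM.** *Let $S$ have $c<\infty$ elements, and let $P$ be exchangeable on $S^n$. Let $\mu$ be the distribution of $p_\omega$ under $P$. For $1\le k\le n$, put $\varepsilon=(c-1)k/(n+c-1)$. Then $P_{\mu k}\ge(1-\varepsilon)P_k$, and so*

$$\|P_k-P_{\mu k}\|\le2\varepsilon\le2ck/n.$$

One measure $\mu$ serves for all $k$. As in the original paper, the theorem reduces to a statement about urns.

**(3) THEOREM.** *Let the urn $U$ hold $n$ balls, each labelled by an element of $S$, where $S$ has $c<\infty$ elements. For $1\le k\le n$, let $H_{Uk}$ and $M_{Uk}$ be the distributions on $S^k$ of $k$ random draws from $U$, made without and with replacement respectively. With $\varepsilon$ as in (2), we have $M_{Uk}\ge(1-\varepsilon)H_{Uk}$, and so*

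$$\|H_{Uk}-M_{Uk}\|\le2\varepsilon\le2ck/n.$$

These statements contain Theorems 3 and 4 of Diaconis and Freedman (1980). The proof of (3) is in Section 2.

PROOF OF THEOREM (2). Choose $\omega$ according to $P$, and let $U(\omega)$ be the urn with labels $\omega_1,\dots,\omega_n$. By exchangeability, any $k$ distinct coordinates of $\omega$, in any order, have distribution $P_k$. Also $M_{U(\omega)k}=p_\omega^k$. Hence

$$P_k=\sum_\omega P\{\omega\}H_{U(\omega)k},\qquad P_{\mu k}=\sum_\omega P\{\omega\}M_{U(\omega)k}.$$

Apply (3) to each term, and then use (1). ∎

This reduction is due to Diaconis and Freedman. The work lies in the urn estimate, and the earlier approaches are as follows.

Diaconis and Freedman (1980, Lemma 6) also compare the two sampling distributions point by point, but their factor varies with the point. They obtain it by expanding logarithms in power series, estimating sums of powers, and applying Jensen's inequality. The factor must then be averaged. Freedman (1977) has a very simple comparison with a constant factor, but it gives only the rate $k^2/n$. For two labels and $k-1\le n/2$, Dümbgen, Samworth and Wellner (2021, Theorem 2) find the best constant factor valid for all urns.

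Stam (1978) bounds the relative entropy of $H_{Uk}$ with respect to $M_{Uk}$ by

$$\frac{(c-1)k(k-1)}{2(n-1)(n-k+1)}.$$

This leads to a short proof of the bound $2ck/n$, whose ingredients are the chain rule for relative entropy, the hypergeometric variance, and Pinsker's inequality. For $k\le n/2$ it gives a variation bound of order $\sqrt c\,k/n$, which is better than ours when $c$ is large. It does not give the pointwise inequalities in (2) and (3). Gavalakis, Johnson and Kontoyiannis (2024) survey this line of work.

A pointwise form of the finite de Finetti theorem is already known. Ye, Bergh and Datta (2026, Theorem 1) prove an operator inequality whose classical case is $P_{\mu k}\ge(1-ck/n)P_k$, for a mixing measure which in their statement may depend on $k$. They point out that the inequality is implicit in the argument of Christandl, König, Mitchison and Renner (2007), which uses symmetric tensors and integration against Haar measure. Their statement does not compare the two ways of sampling from a given urn.

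What seems to be new here is Lemma (5) and its proof. The argument needs no logarithms, integrals, moments or convexity, and it uses none of the results just mentioned.

The proofs of (2) and (3) are complete at the end of Section 2. Section 3 notes that the same induction gives the bound $k(k-1)/n$ for arbitrary range spaces. Section 4 shows that the number of blanks cannot in general be reduced.

## 2. Comparing draws with and without replacement

Fix $U$, and let $n_i$ be the number of balls labelled $i$. Form the urn $U^+$ by adding $c-1$ blank balls. For a sequence $s\in S^k$ with $0\le k\le n$, let $G\{s\}$ be the chance that $k$ draws without replacement from $U^+$ produce $s$. Write $H\{s\}$ and $M\{s\}$ for $H_{Uk}\{s\}$ and $M_{Uk}\{s\}$.

If the label $i$ occurs $\nu_i$ times in $s$, then

$$G\{s\}=\frac{\prod_i(n_i)_{\nu_i}}{(n+c-1)_k},\qquad H\{s\}=\frac{\prod_i(n_i)_{\nu_i}}{(n)_k},\qquad M\{s\}=\prod_i\Big(\frac{n_i}{n}\Big)^{\nu_i}, \tag{4}$$

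where $(a)_m=a(a-1)\cdots(a-m+1)$. In particular, none of the three depends on the order of the terms in $s$.

**(5) LEMMA.** *$G\{s\}\le M\{s\}$ for all $s\in S^k$ and $0\le k\le n$.*

PROOF. Use induction on $k$. For $k=0$ both sides are 1. Let $k\ge1$, and assume $G\{s\}>0$. Among the labels present in $U$, choose $i$ to minimize

$$r_i=\frac{n_i-\nu_i+1}{n_i}.$$

The numerators of these fractions add up to at most $n-k+c$, and the denominators add up to $n$. So the smallest fraction satisfies

$$r_i\le\frac{n-k+c}{n}. \tag{6}$$

A label's fraction is at most 1 if the label occurs in $s$, and exceeds 1 otherwise. Thus $i$ occurs in $s$, and after reordering we may write $s=(s',i)$.

Once $s'$ has been drawn from $U^+$, there are $n-k+c$ balls left, of which $n_i-\nu_i+1$ are labelled $i$. By (6) and the induction hypothesis,

$$G\{s\}=G\{s'\}\,\frac{n_i-\nu_i+1}{n-k+c}\le M\{s'\}\,\frac{n_i}{n}=M\{s\}.\qquad∎$$

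PROOF OF THEOREM (3). By (4), $G\{s\}=\theta H\{s\}$, where $\theta=(n)_k/(n+c-1)_k$ is the chance that $k$ draws from $U^+$ include no blank. Each draw is blank with chance $(c-1)/(n+c-1)$, so $1-\theta\le\varepsilon$. Now (5) gives $M\ge\theta H\ge(1-\varepsilon)H$, and (1) applies. ∎

REMARK. The constant $\theta$ equals $\binom{n-k+c-1}{c-1}\big/\binom{n+c-1}{c-1}$, the ratio of dimensions of symmetric subspaces that appears in Christandl et al. (2007). The rule for choosing the last label is the one by which Adams's method of apportionment orders seats; see Balinski and Young (1982).

## 3. Large and infinite range spaces

The fraction chosen in the proof of (5) is also at most 1. Keeping track of this gives a bound that remains useful however large $c$ is.

**(7) PROPOSITION.** *In the setting of (3), let $d=\min(c,k)$ and*

$$\lambda=\prod_{j=1}^{d-1}\Big(1-\frac{k-j}{n}\Big).$$

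*Then $M_{Uk}\ge\lambda H_{Uk}$, and*

$$\|H_{Uk}-M_{Uk}\|\le2(1-\lambda)\le(d-1)(2k-d)/n.$$

PROOF. Suppose $H\{s\}>0$, and choose $i$ and $s'$ as in the proof of (5). Then $nr_i\le\min(n,\,n-k+c)$, so

$$\frac{M\{s\}}{H\{s\}}=\frac{M\{s'\}}{H\{s'\}}\cdot\frac{n-k+1}{nr_i}\ge\frac{M\{s'\}}{H\{s'\}}\cdot\frac{n-k+1}{\min(n,\,n-k+c)}.$$

Repeating the step gives

$$\frac{M\{s\}}{H\{s\}}\ge\prod_{j=1}^k\frac{n-j+1}{\min(n,\,n-j+c)}=\frac{(n)_k}{n^{d-1}(n)_{k-d+1}}=\lambda.$$

Finally, $1-\lambda\le\sum_{j=1}^{d-1}(k-j)/n=(d-1)(2k-d)/2n$. Now use (1). ∎

When $c\ge k$, the factor is $\lambda=(n)_k/n^k$, which is Freedman's. This case gives the bound for general spaces in Theorem 13 of Diaconis and Freedman (1980), by essentially their argument.

Let $(S,\mathcal B)$ be any measurable space, and give $S^*$ the $\sigma$-field generated by the maps $p\mapsto p(B)$ for $B\in\mathcal B$. Then $\omega\mapsto p_\omega$ is measurable.

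**(8) COROLLARY.** *Let $P$ be exchangeable on $(S^n,\mathcal B^n)$, and let $\mu$ be the distribution of $p_\omega$ under $P$. For $1\le k\le n$,*

$$\|P_k-P_{\mu k}\|\le2\big(1-(n)_k/n^k\big)\le k(k-1)/n.$$

PROOF. Draw indices $J_1,\dots,J_k$ from an urn with labels $1,\dots,n$, independently of $\omega$. The sequence $(\omega_{J_1},\dots,\omega_{J_k})$ has distribution $P_k$ if the draws are made without replacement, and $P_{\mu k}$ if they are made with replacement. Apply (7) to the indices, with $d=k$, to get $P_{\mu k}\ge\lambda P_k$. Then use (1). ∎

## 4. The number of blanks is sharp

Diaconis and Freedman (1980, Section 4) show that the rate $k/n$ for the variation distance cannot be improved, even for $c=2$. The next example concerns only the pointwise comparisons in (5) and (7).

Fix $k\ge c\ge2$, and let $n\ge k$. Let $U$ contain one ball with each of the labels $1,\dots,c-1$, and $n-c+1$ balls labelled $c$. Let $s=(1,2,\dots,c-1,c,\dots,c)\in S^k$.

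**(9) PROPOSITION.** *For this urn and sequence, as $n\to\infty$,*

$$\frac{M\{s\}}{H\{s\}}=1-\frac{(c-1)(2k-c)}{2n}+O(n^{-2}).$$

*So the factor $\lambda$ in (7) is exact to first order in $1/n$. If also $k>c(c-1)/2$ and $n$ is large, Lemma (5) fails with fewer than $c-1$ blanks.*

PROOF. By (4), $H\{s\}=1/(n)_{c-1}$, and

$$\frac{M\{s\}}{H\{s\}}=\Big(1-\frac{c-1}{n}\Big)^{k-c+1}\ \prod_{j=1}^{c-2}\Big(1-\frac jn\Big).$$

The coefficient of $-1/n$ is

$$(c-1)(k-c+1)+\tfrac12(c-1)(c-2)=\tfrac12(c-1)(2k-c),$$

the same as for $\lambda$.

With at most $c-2$ blanks, the chance of drawing no blank is at least $1-(c-2)k/n$. So $G\{s\}/H\{s\}\ge1-(c-2)k/n$. Since

$$\tfrac12(c-1)(2k-c)-(c-2)k=k-\tfrac12c(c-1)>0,$$

it follows that $G\{s\}>M\{s\}$ for large $n$. ∎

## References

BALINSKI, M. L. and YOUNG, H. P. (1982). *Fair Representation.* Yale Univ. Press, New Haven.

CHRISTANDL, M., KÖNIG, R., MITCHISON, G. and RENNER, R. (2007). One-and-a-half quantum de Finetti theorems. *Comm. Math. Phys.* **273** 473–498.

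DIACONIS, P. (1977). Finite forms of de Finetti's theorem on exchangeability. *Synthese* **36** 271–281.

DIACONIS, P. and FREEDMAN, D. (1980). Finite exchangeable sequences. *Ann. Probab.* **8** 745–764.

DÜMBGEN, L., SAMWORTH, R. J. and WELLNER, J. A. (2021). Bounding distributional errors via density ratios. *Bernoulli* **27** 818–852. arXiv:1905.03009.

FREEDMAN, D. (1977). A remark on the difference between sampling with and without replacement. *J. Amer. Statist. Assoc.* **72** 681.

GAVALAKIS, L., JOHNSON, O. and KONTOYIANNIS, I. (2024). Finite de Finetti bounds in relative entropy. arXiv:2407.12921.

STAM, A. J. (1978). Distance between sampling with and without replacement. *Statistica Neerlandica* **32** 81–91.

YE, L., BERGH, B. and DATTA, N. (2026). Quantum de Finetti theorems for states and channels in any distance measure. arXiv:2609.40343.
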